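# The price of proximal access in regularized online exponentially concave optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Exponential concavity; Regularization; Proximal mapping; Oracle complexity

## Abstract

In this paper, we study online learning with exp-concave losses and a fixed convex regularizer. The proximal online Newton step (ProxONS) has regret $O(d\log T)$ in dimension $d$ over $T$ rounds, whatever the regularizer. However, the minimax regret $V_T$ of a given regularizer and decision set can be far smaller. We determine how closely $V_T$ can be approached by algorithms that use the regularizer through its values and proximal mappings. First, we give a single algorithm, with three proximal mappings per round, whose regret is $O((1+V_T)^3\log^4T)$ for every convex regularizer, with no further dependence on $d$. For steep regularizers, $V_T$ is taken with the gradient bound doubled. Second, we prove that the cube is unavoidable, even for randomized algorithms making $\exp(d^{\Omega(1)})$ queries. For example, some regularizers have minimax regret $\tilde O(T^{1/6})$ but force regret $\Omega(\sqrt T)$ on all such algorithms. When there is a constraint but no regularizer, the optimal exponent is two instead of three.

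## 1. Introduction

Regularized online optimization [1–3] models sequential learning with a penalty that encodes the desired structure of the decisions. In round $t\in[T]$, a learner picks $x_t$ in a convex set $\mathcal K\subseteq\mathbb R^d$ and pays $F_t(x_t)=f_t(x_t)+r(x_t)$. The loss $f_t$ comes from an adversary, and the convex regularizer $r$ is fixed. The goal is to keep the regret

$$R_T=\sum_{t=1}^TF_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^TF_t(x)$$

small. For exp-concave $f_t$ and $r=0$, the online Newton step (ONS) [4] has regret $O(d\log T)$. Yang et al. [5] introduced ProxONS and proved the same bound for every convex $r$.

Their result shows that regularization does no harm. But regularizers are meant to make high-dimensional problems easier, and the bound $O(d\log T)$ cannot reflect this. The natural benchmark is the minimax regret $V_T$ of the particular pair $(\mathcal K,r)$, which may be polylogarithmic in $T$ for arbitrarily large $d$. The methods in [1,2,5] are general because they need only the proximal mapping of $r$. This raises the following question.

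*Can a proximal method obtain all the benefit that a regularizer offers?*

For convex Lipschitz losses and $r=0$, the answer is yes: projected gradient descent is minimax optimal up to a constant on every set [6,7]. For exp-concave losses, we show that the answer is no, and we find the exact exponent of the gap.

- **Upper bound.** One proximal algorithm has regret $O((1+V_T)^3\log^4T)$ for all $(\mathcal K,r)$, without knowing $V_T$ (Theorem 1). In particular, its regret is polylogarithmic whenever $V_T$ is.
- **Lower bound.** There are Lipschitz regularizers on a Euclidean ball with $V_T=O(k\log^2T)$ on which every algorithm with $\exp(d^{c})$ queries has regret $\Omega(k^3)$ (Theorem 2). Here $c>0$ is an absolute constant and $d$ is polynomial in $k$.
- **Constraints alone.** For $r=0$, the optimal exponent is two (Theorems 1 and 3). Regularizers are therefore strictly harder to exploit than constraints.

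The algorithm runs ProxONS with large steps inside a subspace, and enlarges the subspace whenever some comparator outperforms it. We turn a long sequence of such comparators into an adversary that defeats *every* learner. The lower bound rests on a regularizer that is curved in all but a few directions, yet conceals each coordinate from the oracle until the losses reveal it.

**Organization.** Section 2 discusses earlier work. Section 3 presents the algorithm and the theorems, Section 4 proves them, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, $y_+=\max\{y,0\}$, and $P_E$ for the orthogonal projection onto a subspace $E$. For positive definite $A$,

$$\operatorname{prox}_r^A(y)=\operatorname*{argmin}_{x\in\mathcal K}\Big\{r(x)+\tfrac12\|x-y\|_A^2\Big\}.$$

The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log T$. We assume $T\ge2$.

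## 2. Related work

This section reviews algorithms for regularized problems, and then work on instance-wise optimality and oracle complexity.

### 2.1. Regularized and exp-concave online optimization

Forward-backward splitting [1], regularized dual averaging [2] and composite mirror descent [3] have regret $O(\sqrt T)$, which improves to $O(\log T)$ under strong convexity. ProxONS [5] exploits exp-concavity at the price of a factor $d$. This factor can be reduced when the gradients are nearly of low rank [8,9], or under sparsity together with further curvature conditions [10]. Each of these guarantees concerns a structure specified in advance. None compares the regret with the minimax regret of an arbitrary regularizer.

### 2.2. Instance-wise optimality and oracle complexity

For linear losses on symmetric convex sets, Srebro et al. [11] showed that some mirror map is always nearly minimax optimal. Gatmiry et al. [12] compute one in time exponential in $d$. They also prove a query lower bound for verifying strong convexity, which does not imply a lower bound on regret. For the square loss, Rakhlin and Sridharan [13] describe minimax rates through sequential complexities, without a general efficient algorithm.

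Hazan and Koren [14] proved that vanishing regret against $N$ unstructured experts needs about $\sqrt N$ time even with an optimization oracle. Block et al. [15] obtained related gaps for smoothed adversaries. Our setting differs in that the problem is convex, the dimension is polynomial, and vanishing regret is easy. Recent lower bounds for projection-free learning [16,17] allow few linear optimization calls per round, whereas we allow exponentially many proximal calls in arbitrary metrics.

Several of our tools have precedents. Building a learner around past leaders appears in [14], and greedy growth of a subspace is familiar from reduced basis methods [18]. Adversaries that play blocks of random signs are standard; see [13]. Hiding a random orthonormal sequence from an oracle follows the tradition of Nemirovski [19], and Woodworth and Srebro [20] used it against proximal oracles. The main new ingredients are Lemma 5 and the regularizer (13).

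## 3. Main results

We first describe the algorithm, then state its regret bound and the matching lower bounds.

### 3.1. Subspace-growing ProxONS

The constants below correspond to the normalization in Section 3.2. Let $g_t=\nabla f_t(x_t)$, and define

$$\ell_t(x)=\langle g_t,x-x_t\rangle+\tfrac14\langle g_t,x-x_t\rangle^2,\qquad \Phi_\tau(x)=\sum_{t=1}^{\tau}\big(\ell_t(x)+r(x)\big)+\tfrac12\|x-x_1\|^2.$$

Time is divided into stages, and each stage into epochs. A stage starts from the current leader $z$, the minimizer of $\Phi_\tau$. A comparator $u$ trails the leader by $H(u)=\Phi_\tau(u)-\Phi_\tau(z)$, so the learner can afford to lose this much to $u$ during the stage. Each epoch runs ProxONS with steps damped outside a subspace $E$, and it ends when some comparator gains too much.

**Algorithm 1** (Subspace-growing ProxONS).

Set $L=\lceil\log_2T\rceil$ and $k=1$. Play $x_1=\operatorname{prox}_r^{I_d}(\operatorname{prox}_r^{I_d}(0))$. Repeat the following stage, stopping as soon as round $T$ has been played.

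1. Let $\tau$ be the number of rounds played. Set $z=\operatorname{argmin}_{\mathcal K}\Phi_\tau$, $H=\Phi_\tau-\Phi_\tau(z)$, $m=kL$, $\lambda=\tau/(2^{14}k^2m)$ and $E=\{0\}$.
2. *New epoch.* Set $x=z$, $A=I_d+\lambda P_{E^\perp}$, $W\equiv0$ and $n=0$.
3. *Next round $t$.* Play $x_t=x$, increase $n$ by one, and update in order
$$A\leftarrow A+\tfrac12g_tg_t^\top,\qquad x\leftarrow\operatorname{prox}_r^A(x_t-A^{-1}g_t),\qquad W(\cdot)\leftarrow W(\cdot)+r(x)-r(\cdot)-\ell_t(\cdot).$$
4. *Test.* Let $u$ maximize $W-H/m$ over $\mathcal K$. The test fails if
$$W(u)-H(u)/m>2mL+n/(2\lambda).$$
In that case, replace $E$ by $E+\operatorname{span}\{u-z\}$.
5. If $m$ tests have failed in this stage, double $k$ and end the stage. Otherwise, end the stage if $t=2\tau$. If the stage continues, go to step 2 after a failure and to step 3 after a pass.

**Remark 1.** The optimization problems in steps 1 and 4 minimize a positive definite quadratic plus a positive multiple of $r$, so each is one proximal mapping. A round needs at most three proximal mappings, three values of $r$, and $O(d^3)$ arithmetic operations.

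### 3.2. Regret bound

Let $\mathcal F_G$ be the class of differentiable functions $f$ on $\mathcal K$ such that $e^{-f}$ is concave and $\|\nabla f\|\le G$.

**Assumption 1.** Every loss $f_t$ belongs to $\mathcal F_1$.

**Assumption 2.** The set $\mathcal K$ is compact and convex with diameter at most $1/32$, and $r:\mathcal K\to\mathbb R$ is convex and lower semicontinuous.

These are the assumptions of [5] in convenient units. Suppose the losses are $\alpha$-exp-concave, the gradient bound is $G$, and the diameter is $D$. Put $\hat\alpha=\min\{\alpha,1/(32GD)\}$, which is of the same order as the curvature parameter of ONS. Multiplying $f_t$ and $r$ by $\hat\alpha$, and the variable by $\hat\alpha G$, gives Assumptions 1 and 2. In the original units, the benchmark below is thus the game with $\hat\alpha$-exp-concave losses.

The minimax regret of the pair $(\mathcal K,r)$ is

$$V_T(G)=\inf_{\text{strategies}}\ \sup_{f_1,\dots,f_T\in\mathcal F_G}R_T .$$

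The infimum is over all deterministic strategies that know $\mathcal K$, $r$ and $T$, see past losses in full, and have unlimited computation.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following guarantees.*

1. *For every $r$, we have $R_T\le C(1+V_T(2))^3\log^4T$.*
2. *If $r$ is $\frac12$-Lipschitz on $\mathcal K$, then $R_T\le C(1+V_T(1))^3\log^4T$.*
3. *If $r=0$ and step 1 uses $\lambda=\tau/k^2$, then $R_T\le C(1+V_T(1))^2\log^4T$.*

**Remark 2.** In parts 2 and 3, the benchmark is the value of exactly the game being played. By Lemma 4, Algorithm 1 can be combined with ProxONS and forward-backward splitting at an additive cost of $\ln3$. The combination also keeps the bounds $O(d\log T)$ and $O(\sqrt T)$.

The analysis can be applied directly to a given regularizer. Here is one illustration, with unoptimized exponents.

**Corollary 1.** *Let $\mathcal K$ be the Frobenius ball of radius $1/64$ about the origin, in a space of matrices of any size. Let $r=\omega\|\cdot\|_*$ be a multiple of the nuclear norm, with $0<\omega\le1$. Under Assumption 1, Algorithm 1 has regret $O(\omega^{-12}\log^7T)$.*

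### 3.3. Lower bounds

A *$Q$-query algorithm* may be randomized, has unlimited computation, and sees past losses in full. It learns about $(\mathcal K,r)$ only through at most $Q$ adaptive queries of two kinds:

- A proximal query $(A,y)$, with any positive definite $A$, returns $\operatorname{prox}_r^A(y)$.
- A value query $x\in\mathbb R^d$ returns $r(x)$, or $+\infty$ if $x\notin\mathcal K$.

**Theorem 2.** *Let $k,Q\ge2$ be integers, $T\ge2^{14}k^6$ and $d\ge Ck^{12}\ln(kQ)$. Let $\mathcal K$ be the ball of radius $1/64$ about the origin. There is a family of convex $\frac12$-Lipschitz regularizers, all rotations of one another, with*

$$V_T(1)\le V_T(2)\le Ck\log^2T,$$

*such that every $Q$-query algorithm has $\mathbb E[R_T]\ge k^3/5$ for some member of the family and some fixed loss sequence in $\mathcal F_1$.*

**Theorem 3.** *Let $k,Q\ge2$ be integers, $T\ge2^{14}k^4$, $d\ge CT^2\ln(TQ)$ and $r=0$. There is a family of sets satisfying Assumption 2, all rotations of one another, with $V_T(2)\le Ck\log T$, such that every $Q$-query algorithm has $\mathbb E[R_T]\ge k^2/5$ for some member and some fixed loss sequence in $\mathcal F_1$.*

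**Remark 3.** Taking $k$ to be a small power of $T$ shows that no exponent of $V_T$ in Theorem 1 can be lowered, even if factors polylogarithmic in $d$ and $T$ are allowed. In Theorem 2 we may take $d=k^{13}$ and $Q=\exp(\Omega(d^{1/13}))$, and $T$ may be much larger than $d$. At the largest admissible $k$, the two theorems force regret $\Omega(\sqrt T)$ where the minimax regret is $\tilde O(T^{1/6})$ and $\tilde O(T^{1/4})$, respectively.

## 4. Theoretical analysis

We collect the lemmas first, and then prove the upper and lower bounds.

### 4.1. Supporting results

**Lemma 1** (Lemma 3 of [4]). *Under Assumptions 1 and 2, $f_t(u)\ge f_t(x_t)+\ell_t(u)$ for all $u\in\mathcal K$.*

The next lemma is the analysis of ProxONS with a different initial matrix.

**Lemma 2.** *Whenever step 4 is reached, every $u\in\mathcal K$ satisfies*

$$W(u)\le mL+\frac n{2\lambda}+\frac\lambda2\operatorname{dist}(u-z,E)^2.$$

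**Proof.** Lemma 1 of [5] and the convexity of $r$ show that $x^+=\operatorname{prox}_r^A(x-A^{-1}g)$ satisfies

$$\langle g,x-u\rangle+r(x^+)-r(u)\le\tfrac12\|x-u\|_A^2-\tfrac12\|x^+-u\|_A^2+\tfrac12\|g\|_{A^{-1}}^2 .$$

Number the rounds of the epoch $1,\dots,n$, with matrices $A_0,\dots,A_n$. We have $\frac12\|x_t-u\|_{A_t}^2=\frac12\|x_t-u\|_{A_{t-1}}^2+\frac14\langle g_t,x_t-u\rangle^2$, and

$$\tfrac12\|g_t\|_{A_t^{-1}}^2=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}}.$$

Summing gives $W(u)\le\frac12\|u-z\|_{A_0}^2+\ln(\det A_n/\det A_0)$. Hadamard's inequality, in an orthonormal basis adapted to $E\oplus E^\perp$, bounds the last term by $\dim E\cdot\ln(1+n/2)+n/(2\lambda)$. Finally, $\dim E\le m-1$, $\ln(1+n/2)\le L$ and $\frac12\|u-z\|^2\le L$. ∎

**Lemma 3.** *Let $f_1,\dots,f_n\in\mathcal F_G$ with $n\le T$, and let all later losses equal $\bar f=\frac1n\sum_{t\le n}f_t$. Then $\bar f\in\mathcal F_G$, and $R_T\ge R_n$ for all decisions.*

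**Proof.** A geometric mean of positive concave functions is concave, so $\bar f\in\mathcal F_G$. A minimizer of $\bar f+r$ is a best comparator for the first $n$ rounds, and it also minimizes each later $F_t$. ∎

We next adapt exponential weighting [21] to composite losses.

**Lemma 4.** *For losses in $\mathcal F_G$ and any $N$ strategies, some strategy has cumulative loss $\sum_tF_t(x_t)$ at most $\ln N$ above that of each of them.*

**Proof.** Let strategy $i$ propose $x_{t,i}$. Put $w_{t,i}=\exp(-\sum_{s<t}F_s(x_{s,i}))$, $\Omega_t=\sum_iw_{t,i}$ and $\Omega_t'=\sum_iw_{t,i}e^{-r(x_{t,i})}$. Play the average of the proposals with weights $w_{t,i}e^{-r(x_{t,i})}/\Omega'_t$. Convexity of $e^r$ gives $e^{r(x_t)}\le\Omega_t/\Omega_t'$, and concavity of $e^{-f_t}$ gives $e^{-f_t(x_t)}\ge\Omega_{t+1}/\Omega_t'$. Hence $F_t(x_t)\le\ln(\Omega_t/\Omega_{t+1})$, and the sum telescopes. ∎

The following configuration will be produced by failed tests. Write $\psi(y)=y+2y^2$.

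**Definition 1.** Let $\|\theta\|\le8/7$, let $z$ minimize $r+\langle\theta,\cdot\rangle$ over $\mathcal K$, and set

$$h_\theta(x)=r(x)-r(z)+\psi(\langle\theta,x-z\rangle)\ge0 .$$

Points $u_1,\dots,u_k\in\mathcal K$ form a *flat chain* with slope $\theta$ if there is $\Delta\ge\sqrt{k^3/T}$ such that, for all $i$,

$$\operatorname{dist}\big(u_i-z,\operatorname{span}\{u_j-z:j<i\}\big)\ge\Delta\qquad\text{and}\qquad h_\theta(u_i)\le\frac{\Delta^2}{256k^2}.\tag{1}$$

**Lemma 5.** *If a flat chain of length $k$ exists, then $V_T(2)\ge k/512-1/32$. If its slope has norm at most $1/2$, the same bound holds for $V_T(1)$.*

**Proof.** Put $h=h_\theta$ and $\varepsilon=\Delta^2/(256k^2)$. Since $\Delta\le1/32$, we have $k\le T$. Let

$$N=\lfloor T/k\rfloor,\qquad n=kN,\qquad s=\frac1{8\sqrt N},\qquad p=\Big\lfloor\frac\Delta{2ks}\Big\rfloor .$$

From $N\ge T/(2k)$ we get $(2ks)^2\le k^3/(8T)\le\Delta^2$. Hence $p\ge1$ and $p\ge\Delta/(4ks)$.

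The penalty $T\varepsilon$ may be much larger than $k$, so the points $u_i$ need not be good comparators. We instead locate a small cube in their convex hull on which the regularizer is almost affine.

*Step 1: smoothing.* Let $\tilde h(x)=\min_{y\in\mathcal K}\{h(y)+\|x-y\|^2\}$ be the Moreau envelope, and let $\pi(x)$ be the minimizer. The function $\tilde h$ is convex and differentiable, and $0\le\tilde h\le h$ on $\mathcal K$. Its gradient $2(x-\pi(x))$ is a subgradient of $h$ at $\pi(x)$, and has norm at most $1/16$ for $x\in\mathcal K$.

*Step 2: a random walk.* Apply Gram–Schmidt to the vectors $u_i-z$ to get orthonormal vectors $e_i$. Put $w_i=(u_i-z)/\langle e_i,u_i-z\rangle$, where the denominator is at least $\Delta$. Then $\langle e_i,w_i\rangle=1$, and $\langle e_i,w_l\rangle=0$ for $l<i$.

For $Y\in\{-p,\dots,p\}^k$, let $X(Y)=z+s\sum_i(p+Y_i)w_i$. Since $2ps/\Delta\le1/k$, this point lies in the convex hull of $z,u_1,\dots,u_k$. Therefore $0\le\tilde h(X(Y))\le\varepsilon$.

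Let the coordinates of $Y$ be independent simple random walks, started at $0$ and absorbed at $\pm p$. Let $X_j$ be the point $X(Y)$ after $j$ steps, and define

$$Z_j=\langle\nabla\tilde h(X_j),X_{j+1}-X_j\rangle,\qquad J_j=\tilde h(X_{j+1})-\tilde h(X_j)-Z_j\ge0 .$$

Given the past, $Z_j$ is symmetric, so $\sum_j\mathbb EJ_j\le\varepsilon$. Moreover,

$$\mathbb E\big[\tilde h(X_{j+1})^2-\tilde h(X_j)^2\big]\ge\mathbb E(Z_j+J_j)^2\ge\mathbb E(Z_j)_+^2=\tfrac12\mathbb EZ_j^2,$$

so $\sum_j\mathbb EZ_j^2\le2\varepsilon^2$. Now draw $j$ uniformly from $\{0,\dots,p^2-1\}$, independently of the walk. Then

$$n\,\mathbb E[J_j+4Z_j^2]\le\frac{2n\varepsilon}{p^2}\le\frac{ns^2}8=\frac k{512}.\tag{2}$$

By Chebyshev's inequality, a coordinate is absorbed by step $j$ with probability at most $j/p^2$. So the set $\mathcal A$ of unabsorbed coordinates satisfies $\mathbb E|\mathcal A|\ge k/2$.

*Step 3: the adversary.* The adversary draws $j$ and $X=X_j$, and sets $y=\pi(X)$ and $\zeta=\nabla\tilde h(X)$. It plays phases $i=k,k-1,\dots,1$ of $N$ rounds each. In phase $i$ it uses independent uniform signs $\epsilon_t$ and the losses

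$$f_t(x)=\psi(\langle\theta,x-z\rangle)+\psi(-\langle\zeta,x-y\rangle)+\psi\Big(\frac{\epsilon_t}4\Big\langle e_i,\ x-y-s\sum_{l>i}\sigma_lw_l\Big\rangle\Big).\tag{3}$$

Let $S_i$ be the sum of the signs in phase $i$. After the phase, set $\sigma_i=-\operatorname{sign}S_i$ if $i\in\mathcal A$, breaking ties by a fair coin, and set $\sigma_i=0$ otherwise.

The vector $s\sum_{l>i}\sigma_lw_l$ is a difference of two points of $\mathcal K$. So each argument of $\psi$ in (3) has absolute value at most $1/28$ on $\mathcal K$. In this range $|\psi'|\le8/7$ and $3(\psi')^2\le4=\psi''$. Cauchy–Schwarz gives $\nabla f_t\nabla f_t^\top\preceq\nabla^2f_t$, so $e^{-f_t}$ is concave. Also $\|\nabla f_t\|\le\frac87(\|\theta\|+\frac5{16})$. Thus $f_t\in\mathcal F_2$, and $f_t\in\mathcal F_1$ if $\|\theta\|\le1/2$.

*Step 4: the regret.* We have $\psi(v)\ge v$ and $\zeta\in\partial h(y)$, and $\epsilon_t$ is independent of the past. So, conditionally on $X$ and the past, the learner's expected loss in each round is at least $r(z)+h(y)$.

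Let $X'=X+s\sum_i\sigma_iw_i$. The pair $(X,X')$ has the law of $(X_j,X_{j+1})$; write $Z$ and $J$ for the corresponding quantities. Take the comparator $y'=\pi(X')$, and put $o=(X'-y')-(X-y)$. Expanding $\|X'-y'\|^2=\|(X-y)+o\|^2$ gives

$$h(y')-h(y)-\langle\zeta,y'-y\rangle=J-\|o\|^2.$$

Furthermore, $2\langle\zeta,y'-y\rangle^2=2(Z-\langle\zeta,o\rangle)^2\le4Z^2+\|o\|^2/64$. Hence, at $y'$, the regularizer and the first two terms of (3) add up to at most

$$r(z)+h(y)+J+4Z^2-\tfrac34\|o\|^2\tag{4}$$

per round. By triangularity, the inner product in the third term equals $s\sigma_i-o_i$ at $y'$, where $o_i=\langle e_i,o\rangle$. The total of the third terms is therefore

$$\begin{aligned}\sum_i\Big[\frac{S_i}4(s\sigma_i-o_i)+\frac N8(s\sigma_i-o_i)^2\Big]&\le-\frac s4\sum_{i\in\mathcal A}|S_i|+\frac{\|S\|\|o\|}4+\frac{ns^2}4+\frac N4\|o\|^2\\&\le-\frac s4\sum_{i\in\mathcal A}|S_i|+\frac{\|S\|^2}{32n}+\frac{ns^2}4+\frac{3n}4\|o\|^2 .\end{aligned}\tag{5}$$

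Adding $n$ copies of (4) to (5) cancels $\|o\|^2$. The sums $S_i$ are independent of $\mathcal A$, with $\mathbb E\|S\|^2=n$ and

$$\mathbb E|S_i|\ge(\mathbb ES_i^2)^{3/2}(\mathbb ES_i^4)^{-1/2}\ge\sqrt N/2.$$

Together with (2), this yields

$$\mathbb E R_n\ge\frac k{128}-\frac1{32}-\frac k{256}-\frac k{512}=\frac k{512}-\frac1{32}.$$

Lemma 3 extends the bound to $T$ rounds. ∎

### 4.2. Proof of Theorem 1

Let $k^*$ be the greatest length of a flat chain, or zero if there is none. In parts 2 and 3, count only chains whose slope has norm at most $1/2$. By Lemma 5, it suffices to prove

$$R_T\le C(1+k^*)^3\log^4T,\tag{6}$$

with exponent two in part 3.

*The slope of a stage.* Fix a stage, and put

$$\theta=\frac1\tau\Big(\sum_{t\le\tau}c_tg_t+z-x_1\Big),\qquad c_t=1+\tfrac12\langle g_t,z-x_t\rangle .$$

Since $|c_t|\le65/64$, we have $\|\theta\|\le8/7$. The vector $\tau\theta$ is the gradient at $z$ of the quadratic part of $\Phi_\tau$. Hence $z$ minimizes $r+\langle\theta,\cdot\rangle$ over $\mathcal K$, and

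$$H(x)=\tau\big[r(x)-r(z)+\langle\theta,x-z\rangle\big]+q(x),\qquad q(x)=\tfrac14\sum_{t\le\tau}\langle g_t,x-z\rangle^2+\tfrac12\|x-z\|^2,$$

where the bracket is nonnegative. By Cauchy–Schwarz,

$$\tau^2\langle\theta,x-z\rangle^2\le\Big(4\sum_{t\le\tau} c_t^2+2\|z-x_1\|^2\Big)q(x)\le5\tau q(x).$$

It follows that $h_\theta\le10H/\tau$.

In part 2, extend $r$ to a convex $\frac12$-Lipschitz function on $\mathbb R^d$. By optimality of $z$, this extension has a subgradient $-\theta'$ at $z$ such that $\nu(x)=\langle\theta-\theta',x-z\rangle\ge0$ on $\mathcal K$. Then $\|\theta'\|\le1/2$, the point $z$ minimizes $r+\langle\theta',\cdot\rangle$, and $\nu\le1/4$. With $v=\langle\theta,x-z\rangle$,

$$h_{\theta'}(x)\le r(x)-r(z)+v+4v^2-\nu(x)+4\nu(x)^2\le2h_\theta(x).$$

Write $h=h_\theta$ in part 1 and $h=h_{\theta'}$ in part 2. In both cases,

$$h\le20H/\tau .\tag{7}$$

*Failed tests give a flat chain.* Suppose $m$ tests fail in the stage. Let $u_i$ be the maximizer at the $i$-th failure, and let $\Delta_i$ be the distance from $u_i-z$ to $E$ before $E$ is enlarged. Lemma 2 gives

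$$\frac\lambda2\Delta_i^2>mL+\frac{H(u_i)}m .\tag{8}$$

For either choice of $\lambda$, this implies $\Delta_i>\Delta_0:=\sqrt{k^3/T}$. Since $2^L\Delta_0\ge1$ and $m=kL$, some interval $(\Delta,2\Delta]$ with $\Delta\ge\Delta_0$ contains $k$ of the numbers $\Delta_i$. Keep the corresponding points in their original order. Discarding points only increases distances to spans, so the first condition in (1) holds.

In parts 1 and 2, inequalities (7) and (8) give the second condition:

$$h(u_i)\le\frac{10\lambda m\Delta_i^2}\tau\le\frac{40\Delta^2}{2^{14}k^2}\le\frac{\Delta^2}{256k^2}.$$

In part 3 we use the slope $0$, for which $h_0\equiv0$. Thus $k$ is doubled only when $k\le k^*$, and $k\le2(1+k^*)$ throughout.

*The cost of a stage.* Let $M_\tau=\sum_{t\le\tau}r(x_t)-\min_{\mathcal K}\Phi_\tau$. Lemma 1 gives $R_T\le M_T+1$. The choice of $x_1$ gives $r(x_1)\le\min_{\mathcal K} r+2^{-11}$, so $M_1\le1$. For a stage covering rounds $\tau+1,\dots,\tau'$,

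$$M_{\tau'}-M_\tau=\max_{u\in\mathcal K}\Big\{\sum_{t=\tau+1}^{\tau'}\big(r(x_t)-r(u)-\ell_t(u)\big)-H(u)\Big\}.\tag{9}$$

Consider an epoch of $n$ rounds ending at round $b$, and let $W^-$ be the function $W$ just before round $b$. Either $W^-\equiv0$ or it passed the test. The epoch's contribution to the sum in (9) is therefore

$$W^-(u)+r(z)-r(u)-\ell_b(u)\le\frac{H(u)}m+2mL+\frac n{2\lambda}+1,$$

where we used $r(z)-r(u)\le\langle\theta,u-z\rangle\le1/28$ and $-\ell_b(u)\le1/32$. A stage has at most $m$ epochs and at most $\tau$ rounds, and $H\ge0$. Hence

$$M_{\tau'}-M_\tau\le3m^2L+\frac\tau{2\lambda}.\tag{10}$$

The right side is $3k^2L^3+2^{13}k^3L$ in parts 1 and 2, and $3k^2L^3+k^2/2$ in part 3.

At most $L+1$ stages end without doubling $k$. The other stages have distinct powers of two as their values of $k$, so their costs sum geometrically. Summing (10) proves (6) and its quadratic version. ∎

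### 4.3. Proof of Corollary 1

By (6), it suffices to show that every flat chain has length $k=O(\omega^{-4}\log T)$.

Work in singular bases of its slope $\theta$. Split each matrix into $2\times2$ blocks, where the first diagonal block corresponds to the singular values of $\theta$ above $\omega/2$. Let $\Pi$ be the projection that keeps only this block. Its range has dimension $s\le36\omega^{-4}$.

For $X\in\mathcal K$ we have $\Pi X\in\mathcal K$ and $\|X\|_*\ge\|X_{11}\|_*+\|X_{22}\|_*$. Therefore

$$h_\theta(X)\ge r(X)-r(\Pi X)+\langle\theta,X-\Pi X\rangle\ge\frac\omega2\big(\|X\|_*-\|\Pi X\|_*\big)\ge16\omega\|X-\Pi X\|_F^2.\tag{11}$$

For the last step, note that $\|X-\Pi X\|_F^2=\|X\|_F^2-\|\Pi X\|_F^2$, and that the singular values of $X$ dominate those of $\Pi X$ and are at most $1/64$. In particular, $\Pi z=z$.

Suppose $k>\max\{s,1/\omega\}$. By (1) and (11), $\sum_i\|u_i-\Pi u_i\|_F^2\le\Delta^2/4$. Consider the matrix whose columns are the vectorized $u_i-z$. All its singular values are at most $\sqrt k$, and all but $s$ of them are at most $\Delta/2$. Their product is at least $\Delta^k$. Hence $2^{k-s}\le(\sqrt k/\Delta)^s\le T^{s/2}$, as required. ∎

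### 4.4. Proof of Theorems 2 and 3

**Construction.** For Theorem 2, let $B=k^3$ and $n=(128B)^2$. For Theorem 3, let $B=k^2$ and $n=T$. In both cases $(128B)^2\le n\le T$. Put $\delta=B/n$, $\gamma=1/(16n)$ and

$$\mathcal M=\{a\in\mathbb R^n:\delta\ge a_1\ge\dots\ge a_n\ge0\}.$$

On $\mathcal M$ we have $\|a\|\le\delta\sqrt n\le1/128$ and $\|a\|_1\le B$, and $\|a\|_1$ is linear. The families are indexed by matrices $U\in\mathbb R^{d\times n}$ with orthonormal columns $v_1,\dots,v_n$.

For Theorem 2, let $q=1-1/k$, $\Lambda=1+\ln n$ and $\mu=1/(16k\Lambda)$, and define

$$\varphi(a)=\mu\sum_{i<j}\frac{(a_j-qa_i)_+^2}{j-i},\tag{12}$$

$$r(x)=\min_{a\in\mathcal M}\Big\{\varphi(a)+\gamma\|a\|_1+\tfrac12\|x-Ua\|\Big\}.\tag{13}$$

The function $r$ is nonnegative, convex and $\frac12$-Lipschitz on $\mathbb R^d$. On $\mathcal M$ we have $a_j-qa_i\le\delta/k$ for $i<j$, so

$$n\varphi(a)\le\frac{\mu\Lambda B^2}{k^2}=\frac B{16},\qquad\|\nabla\varphi(a)\|\le\frac{4\mu\Lambda\delta\sqrt n}k\le1.\tag{14}$$

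Setting the coordinates $a_t,\dots,a_n$ to zero keeps $a$ in $\mathcal M$ and does not increase $\varphi$. Indeed, the terms of (12) with $j\ge t$ vanish, and the others are unchanged.

For Theorem 3, let $r=0$ and

$$\mathcal K=\{Ua+w:\ a\in\mathcal M,\ \|w\|\le\gamma(B-\|a\|_1)\}.\tag{15}$$

This is a compact convex subset of the ball of radius $1/64$.

**Step 1: the minimax regret in Theorem 3.** Round the coordinates of $a\in\mathcal M$ down to multiples of $\delta/k$. This produces at most $(n+1)^k$ vectors, so $\mathcal K$ is covered by that many balls of radius $\delta\sqrt n/k+\gamma B\le2k/\sqrt T$.

On a convex set of diameter $D$, projected gradient descent has regret $O(GD\sqrt T)$ [6]. On the intersection of $\mathcal K$ with one ball, this is $O(k)$. Lemma 4 gives $V_T(2)=O(k\log T)$.

**Step 2: the minimax regret in Theorem 2.** We cover $\mathcal M$ by cells on which $\varphi$ is almost strongly convex.

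Let $b=\lceil k\ln T\rceil$, so that $q^b\le1/T$. Divide $[0,\delta]$ into the bands $[q^l\delta,q^{l-1}\delta]$ for $l\in[b]$, and the last band $[0,q^b\delta]$. Each $a\in\mathcal M$ admits a partition of $[n]$ into consecutive, possibly empty intervals $\mathcal I_1,\dots,\mathcal I_{b+1}$ such that its coordinates in $\mathcal I_l$ lie in band $l$. Split each of the first $b$ intervals into a left and a right half, with sizes differing by at most one.

A *cell* is the subset of $\mathcal M$ specified by such a partition and, for each nonempty half, by which of the $T$ equal closed subintervals of $[0,\delta]$ contains the mean of $a$ on that half. The cells are compact convex sets that cover $\mathcal M$. There are at most $(n+1)^bT^{2b}\le T^{4b}$ of them.

Let $a,a'$ lie in one cell, and put $e=a'-a$. For a half $\mathcal J$, let $\Sigma(\mathcal J)$ be the sum of squared deviations of $e$ from its mean on $\mathcal J$. These means, and the coordinates of $e$ in $\mathcal I_{b+1}$, have absolute value at most $\delta/T$. Hence

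$$\sum_{\mathcal J}\Sigma(\mathcal J)\ge\|e\|^2-T^{-2}.$$

Consider one of the first $b$ intervals $\mathcal I$, with $|\mathcal I|\ge2$ and halves $\mathcal I',\mathcal I''$. For $i\in\mathcal I'$ and $j\in\mathcal I''$, we have $a_j\ge qa_i$ throughout the cell, so these terms of (12) are quadratic there. Both halves have size at least $|\mathcal I|/3$, and $q\ge1/2$. Therefore

$$\sum_{i\in\mathcal I',\,j\in\mathcal I''}\frac{(e_j-qe_i)^2}{j-i}\ge\frac{|\mathcal I'|\,\Sigma(\mathcal I'')+q^2|\mathcal I''|\,\Sigma(\mathcal I')}{|\mathcal I|}\ge\frac{\Sigma(\mathcal I')+\Sigma(\mathcal I'')}{12}.$$

Singletons have $\Sigma=0$, and all other terms of (12) are convex. Thus

$$\varphi(a')\ge\varphi(a)+\langle\nabla\varphi(a),e\rangle+\frac\mu{12}\big(\|e\|^2-T^{-2}\big).\tag{16}$$

We create one strategy for each nonempty cell and each $\rho\in\{1/T,2/T,\dots,1\}$. It works on the convex set of pairs $(a,w)$ with $a$ in the cell, $\|w\|\le\rho$ and $Ua+w\in\mathcal K$, and it plays $Ua+w$. It runs projected gradient descent on the functions

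$$\tilde F_t(a,w)=f_t(Ua+w)+\varphi(a)+\gamma\|a\|_1+\frac{\|w\|^2}{4\rho}+\frac\rho4\ \ge\ F_t(Ua+w).$$

By (14), their gradients have norm $O(1)$. By (16), they satisfy the first-order inequality of $(\mu/6)$-strong convexity up to an additive error $T^{-2}$. The proof of Theorem 1 in [4] uses only this inequality. With step sizes $6/(\mu t)$, it gives regret $O(\mu^{-1}\log T)=O(k\log^2T)$ for the functions $\tilde F_t$.

Given a comparator $x\in\mathcal K$, take a minimizer $a$ in (13), let $w=x-Ua$, and choose $\rho\in[\|w\|,\|w\|+1/T]$ in the grid. Then $\tilde F_t(a,w)\le F_t(x)+1/(2T)$. So one of at most $T^{4b+1}$ strategies has regret $O(k\log^2T)$ against $x$. Lemma 4 gives $V_T(2)=O(k\log^2T)$.

**Step 3: queries do not reveal future directions.** Draw $U$ uniformly at random, and use the losses

$$f_t(x)=-\ln\big(1+\tfrac12\langle v_t,x\rangle\big),\qquad t\le n .$$

They belong to $\mathcal F_1$. After round $n$, continue as in Lemma 3.

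Let $\mathcal M_t=\{a\in\mathcal M:a_t=\dots=a_n=0\}$. Define $r_t$ and $\mathcal K_t$ by (13) and (15) with $\mathcal M_t$ in place of $\mathcal M$. They depend only on $v_1,\dots,v_{t-1}$, and they satisfy $r_t\ge r$ and $\mathcal K_t\subseteq\mathcal K$, respectively. Call a vector $\xi$ *$t$-good* if

$$\langle v_j,\xi\rangle\le\gamma\|\xi\|\qquad\text{for all }j\ge t .$$

To each query to the truncated instance we attach a certificate $\xi$, determined by the query and $v_1,\dots,v_{t-1}$. We show that the answer is also correct for the true instance whenever $\xi$ is $t$-good.

*Regularizers.* For a value query at $x\in\mathcal K$, take $\xi\in\partial r_t(x)$. Value queries outside the ball do not depend on $U$. For a proximal query $(A,y)$ with answer $x$, the optimality condition supplies $\xi\in\partial r_t(x)$ such that $x$ minimizes $\langle\xi,\cdot\rangle+\frac12\|\cdot-y\|_A^2$ over $\mathcal K$. In both cases, choose the admissible $\xi$ of least norm. Since $\|\xi\|\le1/2$, the conjugate of $r$ on $\mathbb R^d$ is

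$$r^*(\xi)=\max_{a\in\mathcal M}\Big\{\sum_ja_j\big(\langle v_j,\xi\rangle-\gamma\big)-\varphi(a)\Big\}.$$

If $\xi$ is $t$-good, truncating $a$ does not decrease this objective, so $r^*(\xi)=r_t^*(\xi)$. Then

$$\langle\xi,x\rangle\le r(x)+r^*(\xi)\le r_t(x)+r_t^*(\xi)=\langle\xi,x\rangle .$$

Hence $r(x)=r_t(x)$ and $\xi\in\partial r(x)$, so both kinds of answer are correct.

*Constraints.* A value query can be simulated by one Euclidean projection, so consider a proximal query $(A,y)$ with answer $x\in\mathcal K_t$. Let $\xi=A(y-x)$, so that $x$ maximizes $\langle\xi,\cdot\rangle$ over $\mathcal K_t$. The maximum of this linear function over $\mathcal K$ is

$$\gamma B\|\xi\|+\max_{a\in\mathcal M}\sum_ja_j\big(\langle v_j,\xi\rangle-\gamma\|\xi\|\big).$$

If $\xi$ is $t$-good, the last maximum is attained in $\mathcal M_t$. Then $x$ also maximizes $\langle\xi,\cdot\rangle$ over $\mathcal K$, so it is the correct projection.

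Now consider a simulated run in which the queries made between rounds $t-1$ and $t$ are answered by the $t$-th truncated instance. If these answers become inconsistent, continue the algorithm arbitrarily within its query budget. In this run, those certificates and the decision $x_t$ depend only on the algorithm's random seed and $v_1,\dots,v_{t-1}$. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

For a uniform unit vector $v\in\mathbb R^N$ and a fixed $\xi$, we have $\Pr(\langle v,\xi\rangle>\gamma\|\xi\|)\le e^{-N\gamma^2/2}$ [22, Lemma 2.2]. So all certificates and all of $x_1,\dots,x_n$ are good for their rounds, except with probability at most

$$(Q+n)\,n\,e^{-d\gamma^2/4}\le1/n .$$

The last inequality follows from the assumption on $d$. On the good event, induction over the queries shows that the real and simulated runs coincide through round $n$.

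**Step 4: the regret.** The point $u=\delta\sum_jv_j$ lies in $\mathcal K$. In Theorem 2, (14) gives $nr(u)\le B/16+n\gamma B=B/8$, and in Theorem 3 we have $r(u)=0$. Thus

$$\sum_{t\le n}F_t(u)\le-n\ln(1+\delta/2)+B/8\le-B/4 .$$

The learner satisfies $F_t(x_t)\ge-\frac12\langle v_t,x_t\rangle$ and $\|x_t\|\le1/64$. Its total loss over the first $n$ rounds is at least $-n\gamma/128$ on the good event, and at least $-n/128$ always. By Lemma 3,

$$\mathbb ER_T\ge\mathbb ER_n\ge\frac B4-\frac1{2048}-\frac1{128}\ge\frac B5 .$$

Some fixed $U$ attains at least this average, and $U$ determines the loss sequence. This proves both theorems. ∎

## 5. Conclusions

In this paper, we determined how much of a regularizer's benefit is available through its proximal mapping when the losses are exp-concave. Up to logarithmic factors, the best general guarantee is the cube of the minimax regret, and it is the square when there is only a constraint. A restarted ProxONS attains both bounds with three proximal mappings per round, and $\exp(d^{\Omega(1)})$ queries cannot improve the exponents.

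Several questions remain. We have not optimized the logarithmic factors, and we assume exact proximal mappings. We do not know whether the doubled gradient bound is needed for steep regularizers. Finally, the lower bounds concern oracle access, so they leave open whether an explicit description of the regularizer allows a polynomial-time algorithm to do better.
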